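# Identifiability of Finite Linear Regression Mixtures with Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig proved that mixtures of $s$ linear regressions with Normal errors are identifiable from a fixed design in $\mathbb R^p$ if $s<h$, where $h$ is the least number of hyperplanes covering the design. This requires more than $ps$ design points. Here the Normal assumption is removed: every component has its own unknown error distribution, on which nothing is assumed.

Almost every design with more than $2s-2+(p+1)\log_2(2s)$ points identifies all such mixtures. No design can improve on this number by more than a factor $2+o(1)$, and the bound is asymptotically exact unless $s$ and $p\log s$ are of the same order. For arbitrary designs, $s^2<h$ is sufficient, and a counterexample shows that the order $s^2$ is necessary. For factorial designs the exact condition is $2s\le h$.

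*Keywords and phrases:* identifiability, mixture of regressions, unknown error distribution, fixed design, exponential sums

## 1 Introduction

The problem treated in this paper involves two notions.

**Definition 1.1 (Identifiability)** *A family of distributions $(F_\omega)_{\omega\in\Omega}$ is identifiable if $F_\omega=F_{\hat\omega}$ implies $\omega=\hat\omega$.*

**Definition 1.2 (Covering number)** *A design is a nonempty family $(x_i)_{i\in I}$ of points of $\mathbb R^p$, called carriers. Its covering number $h\in\mathbb N\cup\{\infty\}$ is the least number of affine hyperplanes whose union contains all carriers.*

Hennig (1996, Theorem 4.4; see also Hennig (2000)) showed that mixtures of at most $s$ linear regressions with Normal errors are identifiable if $s<h$. His proof decomposes the distribution of the response at a single carrier into its components. It therefore needs an error family whose mixtures are already identifiable. If the error distributions are unknown, no such decomposition is available.

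Unknown errors were studied by Hunter and Young (2012), who assume a common error density, and by Ma, Wang, Xu and Yao (2018) and Kitamura and Laage (2018), who let it depend on the component. For a general number of components, these results use continuously varying carriers. Kitamura and Laage also consider two components at a few carriers, under further conditions on the parameters.

The results closest to ours for finite designs concern the recovery of a measure from its projections. Vandermeulen (2026) shows that $2s$ suitable projections determine a sum of $s$ product measures on $\mathbb R^2$ with exponential moments, and that this number is optimal. This is close to our case $p=1$. If the error distribution is known and the weights are equal, the problem is that of recovering $s$ points from their projections. Then almost every design of $O(p\log s\log\log s)$ points suffices. This is due to Matoušek, Přívětivý and Škovroň (1-dimensional carriers, 2008) and, in general, to Lester and Sørensen (2026), who build on work of Hair and Sahai. About $p\log_2 s$ points are necessary (Dym et al. (2025)).

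Section 2 introduces the model with $s$ slopes and arbitrary errors. Section 3 contains two counterexamples, and section 4 gives sufficient conditions. Together they yield the following results.

- **Generic designs (Theorem 4.7, the main result).** Almost every design of $n$ points gives identifiability if
$$n>2s-2+(p+1)\log_2(2s).$$
No design does so if
$$n\le\max\{2s+p-2,\ p\lfloor\log_2(2s)\rfloor\}.$$
- **Arbitrary designs (Theorem 4.2).** The condition $s^2<h$ is sufficient. Identifiability can fail with $h\ge(\frac16-o(1))s^2$.
- **Factorial designs (Theorem 4.4).** Identifiability holds if and only if every factor has at least $2s$ levels.

In all these statements one design serves for every parameter value. Since any $p$ points lie on a hyperplane, Hennig's condition needs $n>ps$. The first result thus removes the distributional assumption and, at the same time, replaces the product $ps$ by roughly the sum $2s+p\log_2s$. For $p=20$ and $s=32$, Hennig's theorem needs at least 641 carriers and Normal errors, while 189 generic carriers suffice with arbitrary errors.

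**Notation:** Carriers have $p$ coordinates, with no coordinate added for the intercept. The scalar product is $x'\beta$, the Dirac measure at $a$ is $\delta_a$, and $1_E$ is the indicator of $E$. For a space $W$ of functions, $W|_S$ is the space of their restrictions to $S$. Algebraic independence is always over $\mathbb Q$.

## 2 A Model for Regression Mixtures with Arbitrary Errors

At a carrier $x$ we observe $y=x'\beta+u$. The pair $(\beta,u)$ has a distribution $J$ which does not depend on $x$, and $\beta$ takes at most $s$ values.

**Model 2.1 (Fixed carriers, arbitrary errors)** *Let $\Omega_s$ be the set of probability measures on $\mathbb R^p\times\mathbb R$ of the form*
$$J=\sum_{j=1}^{r}\pi_j\,\delta_{\beta_j}\otimes G_j,\qquad r\le s,$$
*where $\pi_j>0$, the $\beta_j$ are distinct, and the $G_j$ are arbitrary distributions on $\mathbb R$. The observations have distribution*
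$$(y_i)_{i\in I}\sim\bigotimes_{i\in I}F_{x_i,J},\qquad F_{x,J}(y)=\sum_{j=1}^r\pi_j\,G_j(y-x'\beta_j).$$

Identifiability on $\Omega_s$ means that $r$ and the triples $(\pi_j,\beta_j,G_j)$ are determined up to their order. No density, moment or symmetry is assumed, and the characteristic functions of the $G_j$ may vanish.

**Remark 2.2 (Intercepts and Normal errors)** The intercept of a component is absorbed in $G_j$. It is recovered as soon as a centring convention for the errors is chosen. Components with equal slopes must be merged, since an arbitrary $G_j$ can be split in many ways.

Hennig's model is the case in which each $G_j$ is a finite Normal mixture. Such mixtures are identifiable (Teicher (1963)). Every sufficient condition below therefore applies to his model, with $s$ counting only the distinct slopes and with no bound on the number of Normal components.

## 3 Examples of Non-identifiability

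The first example is the parity construction of discrete tomography; see Matoušek et al. (2008) and Dym et al. (2025).

**Example 3.1 (Too few carriers)** Suppose that the design is covered by the hyperplanes $\{\alpha_k'x=a_k\}$, $k=1,\dots,m$. Choose the signs so that all $\alpha_k$ have positive scalar product with one fixed vector. For $T\subseteq\{1,\dots,m\}$ put
$$(\beta,u)=\Big(\sum_{k\in T}\alpha_k,\ -\sum_{k\in T}a_k\Big).$$
Let $J$ and $\hat J$ be the distributions of this pair when $T$ is uniform on the sets of even and of odd size, respectively. Then $J\ne\hat J$, because the slope $0$ occurs only in $J$. If $\alpha_k'x=a_k$, adding $k$ to $T$ or removing it leaves $x'\beta+u$ unchanged. Hence $F_{x,J}=F_{x,\hat J}$ at every carrier.

Both distributions belong to $\Omega_s$ in the following cases.

**(a)** $m=2s-1$ and all $\alpha_k$ are equal. So Model 2.1 is not identifiable if $2s-1$ parallel hyperplanes cover the design. This applies to every design with at most $2s+p-2$ points, as the first hyperplane can be passed through $p$ of them.

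**(b)** $m=\lfloor\log_2(2s)\rfloor$. So Model 2.1 is not identifiable for any design with at most $p\lfloor\log_2(2s)\rfloor$ points.

Part (a) suggests that Hennig's condition might only have to be replaced by $2s\le h$. The next example shows that no linear condition suffices, even if all components of a mixture share one error distribution.

**Example 3.2 (Quadratic covering number)** *As $s\to\infty$, there are finite designs, in dimension $p\le 2s-1$, with $h\ge(\frac16-o(1))s^2$ for which Model 2.1 is not identifiable.*

It suffices to treat $s=2K$. Choose algebraically independent reals $a_1,\dots,a_K,b_1,\dots,b_K$, and let
$$\mathcal L=\Big\{(v,w)\in\mathbb R^s\times\mathbb R^s:\ \sum_jv_j-\sum_jw_j=2\sum_lb_l-2\sum_la_l\Big\}.$$
Identify $\mathcal L$ with $\mathbb R^{2s-1}$ by dropping $w_s$. The $v_j$ and $w_j$ are then affine functions with $2s$ distinct slopes. With $j$ and $l$ independent and uniform, the equations
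$$y=v_j+a_l\qquad\text{and}\qquad y=w_j+b_l$$
define two different members of $\Omega_s$.

An *arrangement* assigns the labels $(l,g)\in\{1,\dots,K\}\times\{1,2\}$ bijectively to the $v$-coordinates, and also bijectively to the $w$-coordinates. It defines a plane $\Pi\subset\mathcal L$ with parameters $\theta_1,\theta_2$: the $v$-coordinate labelled $(l,g)$ equals $b_l+\theta_g$, and the $w$-coordinate labelled $(l,g)$ equals $a_l+\theta_g$. On $\Pi$, both mixtures give the distribution of $a_l+b_{l'}+\theta_g$ with $l,l',g$ independent and uniform.

The design consists of the points with $(\theta_1,\theta_2)\in\{1,\dots,s^2\}^2$ on all these planes. A hyperplane not containing $\Pi$ contains at most $s^2$ of its $s^4$ points. Thus, if fewer than $s^2$ hyperplanes cover the design, every plane $\Pi$ lies in one of them. It is therefore enough to show that, for a uniformly random arrangement and uniformly over all hyperplanes $H$ of $\mathcal L$,
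$$P(\Pi\subseteq H)\le(6+o(1))/s^2.\tag{1}$$

**Proof of (1):** Number all coordinates by $j=1,\dots,2s$. Let $H$ have coefficients $c_j$ and right-hand side $c_0$. On $\Pi$, write the $j$th coordinate as $\zeta_j+\theta_{g_j}$. Then $\Pi\subseteq H$ means
$$\sum_jc_j\zeta_j=c_0,\qquad \sum_{j:\,g_j=1}c_j=\sum_{j:\,g_j=2}c_j=0.\tag{2}$$
Take a maximal family of disjoint pairs $\{j,j'\}$ with $c_j\ne c_{j'}$, each consisting of two $v$-coordinates or two $w$-coordinates. Put $k=\lceil3\log_2K\rceil$, and let $K$ be large.

*Case 1: there are at least $k$ pairs.* Keep $k$ of them, and put $d_r=(c_j-c_{j'})(\zeta_j-\zeta_{j'})$ for the $r$th. Reveal their labels one at a time. Given $\zeta_j$, the $K-1$ possible nonzero values of $d_r$ are linearly independent over $\mathbb Q$. So at most $k$ values of $\zeta_{j'}$, that is, at most $2k$ labels, put $d_r$ in the $\mathbb Q$-span of $d_1,\dots,d_{r-1}$. This event has conditional probability at most $k/(K-k)$. It happens three or more times with probability at most $k^6/(K-k)^3=o(K^{-2})$.

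Otherwise the $d_r$ have rank at least $k-2$ over $\mathbb Q$. Exchanging the labels in the $r$th pair changes $\sum c_j\zeta_j$ by $-d_r$ and preserves this rank. Hence at most 4 of the $2^k$ arrangements obtained by such exchanges satisfy (2). In total, $P(\Pi\subseteq H)=o(K^{-2})$.

*Case 2: there are fewer than $k$ pairs.* The unpaired $v$-coordinates have a common coefficient $\gamma$, and the unpaired $w$-coordinates have a common coefficient $\gamma'$. Subtract $\gamma$ from all $v$-coefficients and $\gamma'$ from all $w$-coefficients. This gives coefficients $\tilde c_j$, of which $m<2k$ are nonzero. With a constant $\tilde c_0$ independent of the arrangement, (2) becomes
$$\sum_j\tilde c_j\zeta_j=\tilde c_0,\qquad \sum_{j:\,g_j=1}\tilde c_j=\sum_{j:\,g_j=2}\tilde c_j=-K(\gamma+\gamma').\tag{3}$$
For $m=0$ this forces $\gamma=-\gamma'$. The linear form defining $H$ would then be constant on $\mathcal L$, which is excluded. For $m=1$, (3) is impossible.

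Let $m\ge2$. Reveal the labels of all indices with nonzero coefficient except two, $j$ and $j'$. The labels of these two are uniform on at least $(2K-2k)^2$ possibilities. By (3), $g_j$ determines $g_{j'}$, and $(\zeta_j,\zeta_{j'})$ must lie on a given line which is not parallel to an axis.

Suppose that three possible points $(\xi_r,\eta_r)$, $r=1,2,3$, lie on this line. Then
$$(\xi_1-\xi_2)(\eta_1-\eta_3)=(\xi_1-\xi_3)(\eta_1-\eta_2).$$
Algebraic independence and unique factorization give $\{\xi_1,\xi_2\}=\{\eta_1,\eta_2\}$ and $\{\xi_1,\xi_3\}=\{\eta_1,\eta_3\}$. So the line is the diagonal. For any other line, at most 4 pairs of labels satisfy (3).

For the diagonal, at most $2K$ pairs do so. The diagonal occurs only if $\tilde c_j=-\tilde c_{j'}$ and the other $m-2$ terms of $\sum\tilde c_j\zeta_j$ add up to $\tilde c_0$. If $m\ge3$, this has probability at most $1/(K-k)$. If $m=2$, then (3) would require $g_j=g_{j'}$ and $\zeta_j=\zeta_{j'}$, which is impossible. Therefore
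$$P(\Pi\subseteq H)\le\frac{4+2K/(K-k)}{(2K-2k)^2}=\frac{6+o(1)}{s^2}.\qquad\square$$

## 4 Identifiability Results

We first eliminate the error distributions. Let $\mathcal R$ be the ring of finite sums $\sum_a c_ae^{a\tau}$, with $c_a\in\mathbb Q$ and $a\in\mathbb R$, regarded as entire functions of $\tau$. The coefficients of such a sum are unique, and $\mathcal R$ is an integral domain.

A *relation of length $N$* on the design consists of a set $B\subset\mathbb R^p$ with $|B|=N\ge1$ and nonzero elements $\phi_\beta\in\mathcal R$, $\beta\in B$, such that
$$\sum_{\beta\in B}\phi_\beta\,e^{\tau x_i'\beta}=0\qquad\forall i\in I.\tag{4}$$
Necessarily $N\ge2$.

**Lemma 4.1 (Elimination of the errors)** *If Model 2.1 is not identifiable, the design has a relation of length at most $2s$.*

**Proof:** Let $J\ne\hat J$ give the same distributions. Write $J-\hat J=\sum_{\beta\in B_0}\delta_\beta\otimes\mu_\beta$, where $|B_0|\le2s$ and the finite signed measures $\mu_\beta$ are not all zero. Their Fourier transforms $\psi_\beta$ satisfy
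$$\sum_{\beta\in B_0}e^{\mathrm it\,x_i'\beta}\,\psi_\beta(t)=0\qquad\forall t\in\mathbb R,\ i\in I.$$
Suppose that the matrix $(e^{\tau x_i'\beta})_{i,\beta}$ has a nonzero minor of order $|B_0|$. This minor is entire, so it is nonzero at $\tau=\mathrm it$ for all $t$ outside a discrete set. All $\psi_\beta$ vanish at those $t$, and by continuity they vanish everywhere. This is a contradiction.

The columns are therefore dependent over the fraction field of $\mathcal R$. Clear denominators and omit the zero coefficients. $\square$

The covering condition follows by comparing leading terms, as in tropical geometry (Maclagan and Sturmfels (2015)).

**Theorem 4.2 (Arbitrary designs)** *If $s^2<h$, then Model 2.1 is identifiable.*

**Proof:** Otherwise take a relation of length $N\le2s$. Let $c_\beta e^{a_\beta\tau}$ be the nonzero term of $\phi_\beta$ with the largest exponent. For each $i$, the coefficients $c_\beta$ of those $\beta$ which maximize $a_\beta+x_i'\beta$ sum to zero, by (4). So $x_i$ lies on one of the hyperplanes
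$$\{x:\ a_\beta+x'\beta=a_\gamma+x'\gamma\},\qquad c_\beta>0>c_\gamma.$$
There are at most $N^2/4\le s^2$ of them. $\square$

**Corollary 4.3 (No bound on the number of components)** *If $h=\infty$, the distribution of the observations determines $J$ within $\bigcup_s\Omega_s$.*

**Proof:** Apply Theorem 4.2 for every $s$. $\square$

**Theorem 4.4 (Factorial designs)** *For the design $X_1\times\dots\times X_p$, Model 2.1 is identifiable if and only if $|X_k|\ge2s$ for all $k$. In particular, for $p=1$ it is identifiable if and only if there are at least $2s$ distinct carriers.*

For a finite design of this form, $h=\min_k|X_k|$, so the condition reads $2s\le h$.

**Proof:** Necessity is Example 3.1(a). Conversely, suppose that there is a relation of length $N\le2s$. Fix a real $\tau\ne0$ at which no $\phi_\beta$ vanishes, and put $f(x)=\sum_\beta\phi_\beta(\tau)e^{\tau x'\beta}$. By Rolle's theorem, a nonzero real exponential sum in one variable with at most $N$ terms has fewer than $N$ zeros. Applying this to one coordinate after another gives $f=0$ on $\mathbb R^p$. This contradicts the linear independence of distinct exponentials. $\square$

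We now turn to generic designs. Two lemmas are needed, which account for the terms $2s$ and $p\log_2(2s)$ in the bound.

The first uses minimal vanishing subsums, a device from the theory of unit equations (Evertse and Győry (2015)). Given a relation, call $b\subseteq B$ a *block for $x_i$* if it is minimal among the nonempty sets with $\sum_{\beta\in b}\phi_\beta e^{\tau x_i'\beta}=0$. Every block has at least two elements. By (4), for each $i$ the set $B$ can be partitioned into blocks.

**Lemma 4.5 (Chains of blocks)** *Consider a relation of length $N$ and fix $\beta_0\in B$. For $i=1,\dots,m$, let $b_i\ni\beta_0$ be a block for a carrier $x_i$, and let $\Lambda_i$ be the additive group generated by the numbers $x_i'(\beta-\beta_0)$, $\beta\in b_i$. If*
$$\Lambda_i\not\subseteq\Lambda_1+\dots+\Lambda_{i-1}\qquad(i=1,\dots,m),$$
*then $m\le N-1$.*

**Proof:** Define
$$r_i=\big(1_{b_i}(\beta)\,e^{\tau x_i'(\beta-\beta_0)}\big)_{\beta\in B}\in\mathcal R^B.$$
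These vectors are orthogonal to $\phi=(\phi_\beta)\ne0$ under the standard bilinear form. It suffices to show that they are independent over the fraction field of $\mathcal R$.

Suppose that $r_i$ lies in the span $W$ of $r_1,\dots,r_{i-1}$. Put $\Lambda=\Lambda_1+\dots+\Lambda_{i-1}$, and let $\mathcal R_\Lambda$ be the subring of sums with exponents in $\Lambda$. The map $\rho:\mathcal R\to\mathcal R_\Lambda$ which deletes all other terms is $\mathcal R_\Lambda$-linear.

Since $r_1,\dots,r_{i-1}\in\mathcal R_\Lambda^B$, the space $W$ is defined by linear equations with coefficients in $\mathcal R_\Lambda$. Applying $\rho$ to these equations gives $\rho(r_i)\in W$. Hence $\rho(r_i)$ is orthogonal to $\phi$. This means that the subsum over
$$b'=\{\beta\in b_i:\ x_i'(\beta-\beta_0)\in\Lambda\}$$
vanishes. As $\beta_0\in b'$, minimality gives $b'=b_i$. Thus $\Lambda_i\subseteq\Lambda$, a contradiction. $\square$

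The second lemma bounds the coincidences among polynomials at generic arguments. Its first step produces a structure resembling a two-query locally decodable code (Goldreich et al. (2006)). Its second step compares the degree of a determinant with its zeros, in the spirit of Bombieri and Pila (1989). The optimization in its third step is that of the lexicographically optimal base of Fujishige (1980). No result of these papers is assumed.

**Lemma 4.6 (Coincidences at generic arguments)** *Let $\Bbbk$ be a field of characteristic 0, and let $t_1,\dots,t_n\in\Bbbk$ be algebraically independent. Let $V\subset\Bbbk[z]$ consist of $M\ge2$ polynomials of degree less than $p$. For $v\in V$ put*
$$d(v)=\big|\{i:\ u(t_i)=v(t_i)\text{ for some }u\in V\setminus\{v\}\}\big|.$$
*Then $\sum_{v\in V}d(v)\le pM\log_2M$.*

**Proof:** *Step 1: a filtration of the functions on $V$.* Call the classes of the equivalence relation $u(t_i)=v(t_i)$ the *$i$-classes*. In characteristic 0, derivations extend to arbitrary field extensions. So $\Bbbk$ has derivations $\partial_i$ with $\partial_it_i=1$ and $\partial_it_j=0$ for $j\ne i$. Let them act on $\Bbbk[z]$ coefficientwise.

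If $u\ne v$ lie in one $i$-class, write $u-v=(z-t_i)^rc$ with $c(t_i)\ne0$ and $1\le r<p$. Then
$$\partial_j^a(u-v)\big|_{z=t_i}=0\quad(j\ne i,\ a\ge0),\qquad \partial_i^r(u-v)\big|_{z=t_i}=(-1)^rr!\,c(t_i)\ne0.$$
Since $\Bbbk$ is infinite, we can choose a linear combination $F_i\in\Bbbk[z]^V$ of the maps $v\mapsto\partial_i^av$, $1\le a<p$, such that
$$f_i:=F_i|_{z=t_i}\in\Bbbk^V\quad\text{is injective on every $i$-class.}$$
For $j\ne i$, the function $F_j|_{z=t_i}$ is constant on every $i$-class.

Put $Q_0(v)=v$ and $Q_j=(z-t_j)F_j$ for $j=1,\dots,n$. The entries of each $Q_j$ have degree at most $p$. For all $i$ and $j$, the function $Q_j|_{z=t_i}$ is constant on the $i$-classes.

Let $U_m\subseteq\Bbbk(z)^V$ be the $\Bbbk(z)$-span of the pointwise products of at most $m$ factors from $Q_0,\dots,Q_n$, with repetitions allowed. Put $U_{-1}=0$. Then $U_0$ consists of the constant functions, and $F_iU_{m-1}\subseteq U_m$. The powers of $Q_0$ show that $U_m=\Bbbk(z)^V$ for $m\ge M-1$.

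For $S\subseteq V$ define $r_m(S)=\dim U_m|_S$ and the polynomial
$$H_S(q)=\sum_{m\ge0}\big(r_m(S)-r_{m-1}(S)\big)q^m.$$
A *basis sequence* is a sequence $\mathbf E=(E_m)_{m\ge0}$ of subsets of $V$ such that each restriction map $U_m\to\Bbbk(z)^{E_m}$ is bijective. There are finitely many, since $E_m=V$ for $m\ge M-1$. Put
$$y^{\mathbf E}(q)=(1-q)\sum_{m\ge0}q^m1_{E_m}\in\mathbb R^V.$$
This is a polynomial in $q$, with value $1_V$ at $q=1$. Write $y(S)=\sum_{v\in S}y_v$. Since $|E_m\cap S|\le r_m(S)$, each $y=y^{\mathbf E}(q)$ with $0\le q\le1$ satisfies
$$y(S)\le H_S(q).\tag{5}$$

*Step 2: counting zeros of determinants.* Let $V_1,\dots,V_R$ be an ordered partition of $V$. Put $S_l=V_1\cup\dots\cup V_l$ and $S_0=\emptyset$. Call $\mathbf E$ *adapted* if $|E_m\cap S_l|=r_m(S_l)$ for all $m$ and $l$. Adapted sequences exist, by successive extension of bases.

For $v\in V_l$ define
$$\kappa_i(v)=\begin{cases}2&\text{if the $i$-class of $v$ meets }S_{l-1},\\1&\text{if it misses $S_{l-1}$ but meets }V_l\setminus\{v\},\\0&\text{otherwise,}\end{cases}$$
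and put $\kappa=\sum_i\kappa_i$. The sum of $\kappa_i$ over an $i$-class of size $a\ge2$ is at least $a$. Indeed, it equals $2(a-1)$ if the first part met by the class contains just one of its members, and otherwise every term is at least 1. Hence
$$\sum_v\kappa(v)\ge\sum_vd(v).\tag{6}$$

We claim that, for adapted $\mathbf E$, $0<q<1$, $y=y^{\mathbf E}(q)$ and $S\in\{S_1,\dots,S_R\}$,
$$\sum_{v\in S}\kappa(v)\,y_v\le p(1+q)H_S'(q).\tag{7}$$

Choose a basis of $U_m|_S$ consisting of products of the $Q_j$, of which $r_a(S)-r_{a-1}(S)$ have $a$ factors, for $a\le m$. Use it as the columns of a matrix $P_m$ with rows indexed by $S$. The minor $\Delta_m$ on the rows $E_m\cap S$ is a nonzero polynomial of degree at most $p\sum_{a\le m}a(r_a(S)-r_{a-1}(S))$. Therefore
$$(1-q)\sum_mq^m\sum_i\operatorname{ord}_{t_i}\Delta_m\le pq\,H_S'(q).\tag{8}$$

Fix $i$, and let $O\subset\Bbbk(z)$ be the discrete valuation ring of functions without a pole at $t_i$. For a part $V_l\subseteq S$ define
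$$W_m=\{G|_{V_l}:\ G\in U_m,\ G|_{S_{l-1}}=0\},\qquad \overline W_m=\{G|_{z=t_i}:\ G\in W_m\cap O^{V_l}\}.$$
The module $W_m\cap O^{V_l}$ is a direct summand of $O^{V_l}$. Hence both spaces have dimension $|E_m\cap V_l|$, over $\Bbbk(z)$ and $\Bbbk$ respectively. Also $f_i\overline W_{m-1}\subseteq\overline W_m$.

Let $D_a=\{v\in V_l:\kappa_i(v)=a\}$. Let $A\subseteq\Bbbk^{V_l}$ be the space of functions which vanish on $D_2$ and are constant on the intersection of each $i$-class with $V_l$. Put
$$c_m=\dim\overline W_m-\dim(\overline W_m\cap A),\qquad e_m=|E_m\cap V_l|-\dim\overline W_m|_{E_m\cap V_l},$$
and $o_m^{\,l}=c_m+e_m$. We first show that
$$\operatorname{ord}_{t_i}\Delta_m\ge\sum_{l:\,V_l\subseteq S}o_m^{\,l}.\tag{9}$$

Column operations invertible over $O$ bring $P_m$ into block triangular form, where the $l$th diagonal block has rows $V_l$ and its columns form a basis of $W_m$. These operations preserve constancy on the $i$-classes at $z=t_i$. The columns belonging to the $l$th block vanish on $S_{l-1}$. Their values on $V_l$ at $z=t_i$ therefore lie in $\overline W_m\cap A$.

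Write this diagonal block as $\tilde PT$, where the columns of $\tilde P$ are an $O$-basis of $W_m\cap O^{V_l}$ and $T$ is a square matrix over $O$. At $z=t_i$, the matrix $T$ has corank at least $c_m$, and the square submatrix of $\tilde P$ with rows $E_m\cap V_l$ has corank $e_m$. The order of vanishing of a determinant is at least the corank. Multiplying over the blocks proves (9).

Next we bound $o_m^{\,l}$ from below. By the definition of $e_m$,
$$\dim\overline W_m|_X\ge|E_m\cap X|-e_m\qquad\forall X\subseteq V_l.\tag{10}$$
Let $Z=\overline W_{m-1}\cap A$. The subspace $(\overline W_m\cap A)+f_iZ$ of $\overline W_m$ vanishes on $D_2$. For $w\in Z$, injectivity of $f_i$ on the $i$-classes shows that $f_iw\in A$ if and only if $w|_{D_1}=0$. Consequently
$$c_m\ge\dim\overline W_m|_{D_2}+\dim Z|_{D_1}.$$
Moreover,
$$\dim Z|_{D_1}=\dim Z|_{D_1\cup D_2}\ge\dim\overline W_{m-1}|_{D_1\cup D_2}-c_{m-1}.$$
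With (10), and with $E_{-1}=\emptyset$ and $o_{-1}^{\,l}=0$, we obtain
$$o_{m-1}^{\,l}+o_m^{\,l}\ge|E_{m-1}\cap(D_1\cup D_2)|+|E_m\cap D_2|\qquad(m\ge0).$$
Multiply by $(1-q)q^m$ and sum over $m$:
$$(1+q)(1-q)\sum_mq^mo_m^{\,l}\ \ge\ q\,y(D_1\cup D_2)+y(D_2)\ \ge\ q\sum_{v\in V_l}\kappa_i(v)y_v.$$
Summing over $l$ and $i$, and using (8) and (9), gives (7).

*Step 3: integration over $q$.* Let $Y(q)$ be the convex hull of all $y^{\mathbf E}(q)$, and put
$$\Psi(q)=\ln\max_{y\in Y(q)}\prod_{v\in V}y_v.$$
The maximum is positive and continuous on $[0,1]$. The set $Y(0)$ is the probability simplex, and $Y(1)=\{1_V\}$. So $\Psi(0)=-M\ln M$ and $\Psi(1)=0$.

Fix $q\in(0,1)$ and a maximizer $y^*$. Let $a_1<\dots<a_R$ be the values of its entries, and take the ordered partition $V_l=\{v:y_v^*=a_l\}$. Put $\lambda_l=1/a_l-1/a_{l+1}>0$, where $1/a_{R+1}=0$. For every $y\in\mathbb R^V$,
$$\sum_v y_v/y_v^*=\sum_l\lambda_l\,y(S_l).\tag{11}$$

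By first-order optimality, $y^*$ maximizes this linear form on $Y(q)$. By (5), the maximum is $\sum_l\lambda_lH_{S_l}(q)$, and $y^{\mathbf E}(q)$ attains it exactly when $\mathbf E$ is adapted. Thus $y^*$ is a convex combination of vectors from adapted sequences. It follows that $y^*(S_l)=H_{S_l}(q)$ and that $y^*$ satisfies (7). Summing (7) with the weights $\lambda_l$ and using (6) gives
$$\sum_vd(v)\le p(1+q)\sum_l\lambda_lH_{S_l}'(q).\tag{12}$$

For $\tilde q<q$, apply $\ln x\le x-1$, (11) and (5) to a maximizer at $\tilde q$. This gives
$$\Psi(\tilde q)-\Psi(q)\le\sum_l\lambda_l\big(H_{S_l}(\tilde q)-H_{S_l}(q)\big).$$
By (12), the continuous function
$$\Psi(q)-\frac{\ln(1+q)}p\sum_vd(v)$$
has a nonnegative lower left Dini derivative at every point of $(0,1)$. It is therefore nondecreasing. Comparing its values at 0 and 1 proves the lemma. $\square$

**Theorem 4.7 (Generic designs)** *Let the $np$ coordinates of $x_1,\dots,x_n\in\mathbb R^p$ be algebraically independent. If*
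$$n>2s-2+(p+1)\log_2(2s),\tag{13}$$
*then Model 2.1 is identifiable. In particular, under (13) it is identifiable for Lebesgue almost every design of $n$ points.*

**Proof:** The case $p=1$ follows from Theorem 4.4, so let $p\ge2$. By Lemma 4.1, it suffices to show that every relation of length $N$ satisfies
$$n\le N-2+(p+1)\log_2N.\tag{14}$$
Fix such a relation, with set $B$.

*Step 1: a valuation.* Put
$$\epsilon_i=x_{i1},\qquad t_i=x_{i2}/x_{i1},\qquad \eta_{ij}=x_{ij}/x_{i1}-t_i^{\,j-1}\quad(3\le j\le p).$$
These $np$ numbers generate the same field as the $x_{ij}$, so they are algebraically independent. Choose reals $\omega_1,\dots,\omega_n$ which are linearly independent over $\mathbb Q$. Let $\nu$ be the monomial valuation which is trivial on $\mathbb Q(t_1,\dots,t_n)$ and satisfies
$$\nu(\epsilon_i)=\omega_i,\qquad\nu(\eta_{ij})=1.$$

A real-valued valuation extends to a real-valued valuation on any finitely generated field extension. Extend $\nu$ to the field generated by the coordinates of the carriers and of the members of $B$. Its residue field $\Bbbk$ contains $\mathbb Q(t_1,\dots,t_n)$, and
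$$x_i/\epsilon_i\ \text{ has residue }\ (1,t_i,\dots,t_i^{\,p-1}).\tag{15}$$
For a vector, let $\nu$ denote the minimum over its coordinates.

*Step 2: the choice of a slope.* For $C\subseteq B$ with $|C|\ge2$, put
$$\sigma(C)=\min_{\beta,\gamma\in C}\nu(\beta-\gamma).$$
The condition $\nu(\beta-\gamma)>\sigma(C)$ defines an equivalence relation on $C$. It has $M\ge2$ classes, which we call the *children* of $C$.

Fix $\beta_C\in C$ and a scalar $\rho_C$ with $\nu(\rho_C)=\sigma(C)$. The residue of $(\beta-\beta_C)/\rho_C$ in $\Bbbk^p$ depends only on the child $C'$ containing $\beta$, and it is different for different children. Use it as the coefficient vector of a polynomial $v_{C'}$ in the basis $1,z,\dots,z^{p-1}$. Let $d(C')$ be the number of $i$ such that $v_{C'}(t_i)=v_{C''}(t_i)$ for another child $C''$ of $C$.

By Lemma 4.6, the inequality $1\le\log_2M$ and the concavity of the logarithm,
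$$\frac1M\sum_{C'}\Big(1+d(C')+(p+1)\log_2|C'|\Big)\le(p+1)\log_2M+(p+1)\log_2\frac{|C|}M.$$
The right-hand side equals $(p+1)\log_2|C|$. Hence some child satisfies
$$1+d(C')\le(p+1)\log_2\big(|C|/|C'|\big).$$
Choosing such children repeatedly gives a chain $B=C_0\supset C_1\supset\dots\supset C_L=\{\beta_0\}$ with
$$L+\sum_{l=1}^Ld(C_l)\le(p+1)\log_2N.\tag{16}$$

*Step 3: counting the carriers.* For each $i$, choose a block $b_i\ni\beta_0$ for $x_i$. Let $l(i)$ be the largest $l$ with $b_i\subseteq C_l$. Since $|b_i|\ge2$, we have $l(i)<L$. By (15),
$$w_i:=\min_{\beta\in b_i}\nu\big(x_i'(\beta-\beta_0)\big)\ \ge\ \omega_i+\sigma(C_{l(i)}).\tag{17}$$

Suppose first that (17) is strict, and write $l=l(i)$. Take $\beta\in b_i\setminus C_{l+1}$. It belongs to a child $C'\ne C_{l+1}$ of $C_l$. The residue of $x_i'(\beta-\beta_0)/(\epsilon_i\rho_{C_l})$ is zero, and by (15) it equals $v_{C'}(t_i)-v_{C_{l+1}}(t_i)$. So $i$ is counted by $d(C_{l+1})$. Hence (17) is strict for at most $\sum_ld(C_l)$ indices.

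For the remaining indices, note that the $w_i$ take at most $N-1$ distinct finite values. Indeed, list one index for each such value, in decreasing order of $w_i$. Each of the corresponding groups $\Lambda_i$ contains an element of valuation $w_i$, while all elements of the sum of the preceding groups have larger valuation. So Lemma 4.5 applies.

If equality holds in (17), then $\omega_i=w_i-\sigma(C_{l(i)})$. All these $\omega_i$ are thus differences of members of a set of at most $(N-1)+L$ real numbers. Such differences span a $\mathbb Q$-vector space of dimension at most $N-2+L$. Since the $\omega_i$ are linearly independent, equality holds for at most $N-2+L$ indices.

Adding the two counts and using (16) proves (14). The last assertion of the theorem holds because the algebraically dependent designs form a countable union of null sets. $\square$

**Corollary 4.8 (Smallest designs)** *Let $n^*(p,s)$ be the least size of a design in $\mathbb R^p$ for which Model 2.1 is identifiable. Then*
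$$\max\{2s+p-1,\ p\lfloor\log_2(2s)\rfloor+1\}\ \le\ n^*(p,s)\ \le\ 2s-1+(p+1)\log_2(2s).$$
*As $s\to\infty$, the ratio of the two bounds is at most $2+o(1)$, uniformly in $p$. Moreover,*
$$n^*(p,s)\sim2s\ \text{ if }p\log s=o(s),\qquad n^*(p,s)\sim p\log_2s\ \text{ if }s=o(p\log s).$$

**Proof:** Combine Example 3.1 and Theorem 4.7. The upper bound exceeds the sum of the two terms in the maximum by at most $\log_2(2s)$. $\square$

**Remark 4.9 (Rational designs)** Transcendental carriers are needed only in the proof. A minor of $(e^{\tau x_i'\beta})$ vanishes identically if and only if the exponents arising from the even and the odd permutations agree as multisets. By the Tarski–Seidenberg theorem, the designs with a relation of length at most $2s$ therefore form a semialgebraic set. Under (13), the proofs above show that this set is null, so it is contained in an algebraic hypersurface. Identifiability thus holds on an open dense set of designs, which includes designs with rational coordinates.

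**Remark 4.10 (Remaining gaps)** Theorem 4.2 and Example 3.2 determine the order of the best covering condition valid in all dimensions, but leave its asymptotic constant between $1/6$ and $1$. In the example, $p$ grows with $s$, so a weaker condition may suffice for fixed $p$, as it does for $p=1$. Corollary 4.8 leaves the leading constant open when $s$ and $p\log s$ are of the same order.
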